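# Primal and dual quadratic growth make the KKT solution mapping of a convex optimization problem calm up to a sharp logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Sun showed that the Karush-Kuhn-Tucker (KKT) solution mapping of a nuclear norm regularized convex problem is robustly isolated calm exactly when the primal and the dual second order sufficient conditions both hold. We determine what becomes of this principle for an arbitrary convex problem with a nonempty bounded set of KKT points. At a relative interior KKT point, primal and dual quadratic growth hold if and only if the KKT solution mapping is calm up to a skew-adjoint linear term that drifts with the size of the perturbation. If the growth constants are $\alpha$ and $\beta$, a perturbation of size $t$ causes an error of at most $c_*(\alpha\beta)^{-1/2}\,t\log(1/t)+O(t)$, where $c_*=\min_{\tau>0}\tau^{-1}\cosh\tau=1.5088\ldots$ is the best possible constant. The logarithm can be removed for all problems definable in an o-minimal structure if and only if the structure is polynomially bounded. In particular, the principle holds for every semialgebraic convex problem, with no cone reducibility, strict complementarity or uniqueness assumption. We prove the same dichotomy for strong regularity. We also show that, under the two growth conditions, the exact worst-case rate of the proximal augmented Lagrangian method is $\exp(-\Theta(k^{1/3}))$.

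**Keywords.** robust isolated calmness, quadratic growth, duality, saddle function, o-minimal structure, nuclear norm

**AMS subject classifications:** 90C25, 90C31, 49J53, 65K10

## 1 Introduction

Let $G$ be a set-valued mapping between finite dimensional Euclidean spaces and let $\bar z\in G(0)$. We call $G$ calm at the origin for $\bar z$ if there are constants $\kappa,\varepsilon>0$ such that

$$\operatorname{dist}(z,G(0))\leqslant\kappa\|\delta\|\quad\text{whenever } z\in G(\delta),\ \|\delta\|\leqslant\varepsilon,\ \|z-\bar z\|\leqslant\varepsilon. \tag{1}$$

If $\bar z$ is also an isolated point of $G(0)$, then $G$ is isolated calm. The isolated calmness is robust if, in addition, every neighborhood of $\bar z$ meets $G(\delta)$ for all small $\delta$ [6]. For the Karush-Kuhn-Tucker (KKT) solution mapping of an optimization problem, these properties are the standard route to the linear convergence of primal-dual methods.

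Our starting point is the work of Cui and Sun [4] on the problem

$$\min_X\ \{h(\mathcal FX)+\langle C,X\rangle+\theta(X)\mid \mathcal AX-b\in\mathcal Q\}, \tag{2}$$

where $h$ is smooth and strictly convex, $\mathcal F$ and $\mathcal A$ are linear, $\mathcal Q$ is a polyhedral cone and $\theta$ is the nuclear norm. They prove that the KKT solution mapping is robustly isolated calm if and only if the second order sufficient condition (SOSC) holds both for (2) and for its dual [4, Theorem 5.3]. For such problems the SOSC characterizes quadratic growth [1]. The stability of the coupled system can therefore be read off from two unperturbed problems, examined separately. The proof uses explicit formulas for the nuclear norm and its conjugate, and the case of multiple solutions is left open.

We ask how much of this is a consequence of convex duality alone. Let $\mathbb X$ and $\mathbb Y$ be finite dimensional Euclidean spaces and let $\varphi:\mathbb X\times\mathbb Y\to(-\infty,+\infty]$ be any closed proper convex function. Consider the primal and dual problems

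$$(\mathrm P)\quad\min_x\ f(x):=\varphi(x,0),\qquad\qquad(\mathrm D)\quad\min_y\ g(y):=\varphi^*(0,y). \tag{3}$$

The canonically perturbed problem $\min_x\{\varphi(x,u)-\langle v,x\rangle\}$ has the KKT solution mapping

$$S(\delta):=\{z=(x,y)\mid (v,y)\in\partial\varphi(x,u)\},\qquad\delta=(v,u)\in\mathbb X\times\mathbb Y. \tag{4}$$

We write $\Omega:=S(0)$. Lipschitzian conditions at the origin on the three mappings $(\partial f)^{-1}$, $(\partial g)^{-1}$ and $S$ go back to Rockafellar [16]. The question is whether quadratic growth of $f$ and $g$ forces $S$ to be calm.

The answers known to us need additional structure. Isolated calmness has been characterized for $\mathcal C^2$-cone reducible constraints [6], parabolically regular constraints [14] and the spectral norm [20]. Nghia and Pham [15] treat regularizers that themselves satisfy a primal-dual quadratic growth condition. For multiple solutions, Ding, Lu and Yang [7] study conic problems near strictly complementary solutions. Li and Li [12] derive the calmness of $S$ from primal and dual error bounds under extra comparison conditions on the residuals. Primal-dual descriptions of the conditions for strong regularity are given in [2] for semidefinite programming and in [19] for a class of composite problems.

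We show that the answer in general is negative, by exactly one logarithm. Suppose that $\Omega$ is nonempty and bounded and that (P) and (D) grow quadratically with constants $\alpha$ and $\beta$. Then, for small $\delta\ne0$ and for $z\in S(\delta)$ near a relative interior point of $\Omega$,

$$\operatorname{dist}(z,\Omega)\leqslant\Big(\frac{c_*}{\sqrt{\alpha\beta}}\log\frac1{\|\delta\|}+\kappa\Big)\|\delta\|,\qquad c_*:=\min_{\tau>0}\frac{\cosh\tau}{\tau}=1.5088\ldots \tag{5}$$

This follows from a necessary and sufficient condition for the two growth properties (Theorem 4.1). The constant $c_*$ is attained (Theorem 4.2), and the logarithm already occurs in a relative entropy problem with four variables. It also rules out linear convergence of the proximal augmented Lagrangian method (Theorem 4.4).

On the other hand, a semialgebraic function cannot grow like a logarithm. This leads to an exact description of the o-minimal structures in which the principle of Cui and Sun is valid (Theorem 5.1). For problem (2) we obtain an extension to multiple solutions in which $\theta$ and $\mathcal Q$ may be any semialgebraic closed convex function and set (Theorem 5.2).

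Several of the ideas have antecedents outside optimization. The modulus $t\log(1/t)$ for functions with controlled second differences is due to Zygmund [21]. The twisted sums of Kalton and Peck [11] suggested that a logarithmic shear can escape both the primal and the dual problem. Our extremal function is a relative of the classical example $uv\log(u^2+v^2)$, whose pure second derivatives are bounded while its mixed derivative is not. The spiral in Section 3 is akin to the laminates used for separately convex functions in [3]. Semialgebraicity was used by Drusvyatskiy and Ioffe [9] to relate the quadratic growth of a single nonconvex function to the stability of its critical points.

Section 2 collects preliminary facts. Section 3 studies convex-concave functions that are controlled only along the two coordinate subspaces. Section 4 treats arbitrary convex problems, and Section 5 treats definable problems and problem (2).

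We use the following notation.

- $\mathbb B$ is the closed unit ball. For a closed convex set $D$, we write $\operatorname{ri}D$, $\operatorname{aff}D$ and $\Pi_D$ for its relative interior, affine hull and metric projection.
- $\tau=1.1996\ldots$ is from now on the positive root of $\tau\tanh\tau=1$, so that $c_*=\tau^{-1}\cosh\tau=\sinh\tau$.
- A family $(M_t)_{0<t\leqslant r}$ of linear operators is *slowly drifting* if $\sup\{\|M_s-M_t\|\mid 0<t/2\leqslant s\leqslant t\leqslant r\}<\infty$. We associate with it the skew-adjoint operators $A_t(v,u):=(M_tu,-M_t^*v)$, which satisfy $\|A_t\|=\|M_t\|$.

## 2 Preliminaries

Unless stated otherwise, $\Omega$ is nonempty and bounded, and $\bar z=(\bar x,\bar y)\in\operatorname{ri}\Omega$. This includes the case of a unique KKT point.

We have $f(x)+g(y)\geqslant0$, with equality exactly on $\Omega$. Hence $\Omega=\Omega_P\times\Omega_D$, where $\Omega_P$ and $\Omega_D$ are the solution sets of (P) and (D). Replacing $\varphi(x,u)$ by $\varphi(\bar x+x,u)-\varphi(\bar x,0)-\langle\bar y,u\rangle$ replaces $S$ by $S-\bar z$. In Sections 2–4 we therefore assume that

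$$\bar z=0,\qquad\varphi\geqslant\varphi(0,0)=0,\qquad\varphi^*\geqslant\varphi^*(0,0)=0.$$

Let $P$ and $Q$ be the orthogonal projections onto $\mathbb V:=\Omega_P^\perp$ and $\mathbb W:=\Omega_D^\perp$. Put $\mathbb N:=\mathbb V\times\mathbb W$, so that $\mathbb N^\perp=\operatorname{aff}\Omega$. We decompose vectors of $\mathbb X\times\mathbb Y$ as $z=z_\perp+z_\parallel$ with $z_\perp\in\mathbb N$ and $z_\parallel\in\mathbb N^\perp$. We fix $\rho>0$ with $\mathbb N^\perp\cap2\rho\mathbb B\subseteq\Omega$.

The graph of $S$ arises from that of $\partial\varphi$ by exchanging $u$ and $y$, so $S$ is maximal monotone. As $S(0)$ is nonempty and bounded, the origin is interior to $\operatorname{dom}S$ and $S$ is locally bounded there [18, Corollary 12.38]. Since the graph is closed, there are $r_0,R>0$ such that

$$\emptyset\ne S(\delta)\subseteq R\mathbb B\quad\text{for }\|\delta\|\leqslant r_0,\qquad\lim_{\delta\to0}\ \sup_{z\in S(\delta)}\operatorname{dist}(z,\Omega)=0. \tag{6}$$

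In particular, when $\Omega$ is a singleton, calmness and robust isolated calmness of $S$ coincide.

Problem (P) has *quadratic growth at* $\bar x$ if $f(x)\geqslant f(\bar x)+c\operatorname{dist}^2(x,\Omega_P)$ for some $c>0$ and all $x$ near $\bar x$. The definition for (D) is the same. The two properties hold together if and only if there are $\alpha,\beta>0$ such that

$$f(x)\geqslant\frac\alpha2\|Px\|^2,\qquad g(y)\geqslant\frac\beta2\|Qy\|^2\qquad\text{for all }(x,y)\text{ in a neighborhood of }\Omega. \tag{7}$$

Indeed, $\operatorname{dist}(x,\Omega_P)=\|Px\|$ for $\|x\|\leqslant\rho$. Moreover, growth at the origin extends to any bounded set, because $f(x)\geqslant\lambda^{-1}f(\lambda x)\geqslant c\lambda\|Px\|^2$ for a fixed small $\lambda>0$. We call $\alpha$ and $\beta$ *growth constants*. For a unique KKT point they are the usual ones.

The negative of the optimal value of the perturbed problem is

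$$K(v,u):=\sup_x\{\langle v,x\rangle-\varphi(x,u)\}. \tag{8}$$

Note that $\varphi^*(v,y)=\sup_u\{\langle y,u\rangle+K(v,u)\}$. If $(x,y)\in S(v,u)$, the Fenchel equality gives

$$K(v,u)=\langle v,x\rangle-\varphi(x,u)=\varphi^*(v,y)-\langle y,u\rangle. \tag{9}$$

Consequently, for all $v'$ and $u'$,

$$K(v',u)\geqslant K(v,u)+\langle x,v'-v\rangle,\qquad K(v,u')\leqslant K(v,u)-\langle y,u'-u\rangle. \tag{10}$$

By (6), near the origin $K$ is finite, convex in $v$, concave in $u$, and Lipschitz continuous with modulus $R$ in each variable.

This construction can be reversed. Let $K$ be a continuously differentiable convex-concave function on $\mathbb X\times\mathbb Y$. Then $\varphi(x,u):=\sup_v\{\langle v,x\rangle-K(v,u)\}$ is closed, proper and convex, and (8) holds. The Fenchel equality is equivalent to the two equalities in (9). Hence

$$S=(\nabla_vK,-\nabla_uK),\qquad f=(K(\cdot,0))^*,\qquad g=(-K(0,\cdot))^*. \tag{11}$$

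The next lemma is what allows us to handle multiple solutions.

**Lemma 2.1.** *(i) If $z\in S(\delta)$ and $\|z\|\leqslant\rho$, then $z-\Pi_\Omega(z)=z_\perp$ and $\rho\|\delta_\parallel\|\leqslant\langle\delta_\perp,z_\perp\rangle$.*

*(ii) For every $\varepsilon>0$ there is $t_0>0$ with the following property. For each unit vector $d\in\mathbb N$ and each $t\in(0,t_0]$, there exist $\delta$ and $z\in S(\delta)$ with*

$$\|z\|\leqslant\varepsilon,\qquad\|\delta\|\leqslant t,\qquad\|\delta_\perp-td\|\leqslant t/2.$$

*Proof.* (i) The projection $z_\parallel$ of $z$ onto $\operatorname{aff}\Omega$ lies in $\Omega$, which gives the first claim. For $w\in\mathbb N^\perp\cap\rho\mathbb B$ we have $z_\parallel+w\in S(0)$. Thus $\langle\delta,z_\perp-w\rangle\geqslant0$ by monotonicity, and we maximize $\langle\delta,w\rangle$ over $w$.

(ii) By Minty's theorem [18, Theorem 12.12] there are $\delta$ and $z\in S(\delta)$ with $z+(\varepsilon/t)\delta=\varepsilon d$. Since $\langle z,\delta\rangle\geqslant0$, we get $\|z\|\leqslant\varepsilon$ and $\|\delta\|\leqslant t$. Finally, $\delta_\perp-td=-(t/\varepsilon)z_\perp$, and by (6) we have $\|z_\perp\|\leqslant\operatorname{dist}(z,\Omega)\leqslant\varepsilon/2$ when $t$ is small. □

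We close with the facts on o-minimality needed in Section 5; see [8]. An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Any set described by a first order formula in definable data is definable.

The structure is *polynomially bounded* if every definable function of one variable is $O(t^N)$ as $t\to+\infty$, for some $N$. Examples are the semialgebraic sets, the globally subanalytic sets, and the expansion of the latter by all real power functions. The following result is due to Miller [13].

**Proposition 2.1.** *If an o-minimal structure is not polynomially bounded, then the exponential function is definable in it. If it is polynomially bounded, then every definable function $\omega:(0,\varepsilon)\to\mathbb R$ either vanishes near $0$ or satisfies $\omega(t)/t^{\lambda}\to c$ as $t\downarrow0$, for some $\lambda\in\mathbb R$ and $c\ne0$.*

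In a polynomially bounded structure, therefore, a definable function that is $O(\log(1/t))$ as $t\downarrow0$ is bounded near $0$.

## 3 Variational analysis of the optimal value function

The growth conditions (7) bound $K$ only where $u=0$ or $v=0$. The following proposition describes what such bounds imply elsewhere.

**Proposition 3.1.** *Let $k$ be a convex-concave function on $\{(v,u)\in\mathbb V\times\mathbb W\mid\|v\|,\|u\|\leqslant r\}$. Suppose that $|k|\leqslant B$ and*

$$0\leqslant k(v,0)\leqslant\frac{\|v\|^2}{2\alpha},\qquad-\frac{\|u\|^2}{2\beta}\leqslant k(0,u)\leqslant0. \tag{12}$$

*Then there are linear operators $M_t:\mathbb W\to\mathbb V$, $0<t\leqslant r$, and a constant $L$ depending only on $\alpha,\beta,r,B$ and $\dim\mathbb V$, such that:*

*(i) $|k(v,u)-\langle v,M_tu\rangle|\leqslant Lt^2$ whenever $\|v\|,\|u\|\leqslant t$.*

*(ii) $\|M_s-M_t\|\leqslant L$ whenever $t/2\leqslant s\leqslant t$.*

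*(iii) If $\|v\|,\|u\|\leqslant t/2$, $x\in\partial_vk(v,u)$ and $y\in\partial_u(-k)(v,u)$, then $\|(x,y)-A_t(v,u)\|\leqslant Lt$.*

*(iv) $\|M_t\|\leqslant c_*(\alpha\beta)^{-1/2}\log(1/t)+L$.*

*Proof.* Put $\gamma:=1/\alpha+1/\beta$ and $n:=\dim\mathbb V$.

(i) Let $\|v\|,\|u\|\leqslant t$. By convexity, $\Delta(v,u):=k(v,u)+k(-v,u)-2k(0,u)$ is nonnegative. By concavity and (12),

$$\Delta(v,u)+\Delta(v,-u)\leqslant2k(v,0)+2k(-v,0)-2k(0,u)-2k(0,-u)\leqslant2\gamma t^2.$$

Choose $\xi(u)\in\partial_vk(0,u)$. The two numbers $k(\pm v,u)-k(0,u)\mp\langle\xi(u),v\rangle$ are nonnegative, and their sum is $\Delta(v,u)\leqslant2\gamma t^2$. Together with (12), this gives

$$|k(v,u)-\langle\xi(u),v\rangle|\leqslant2\gamma t^2.$$

Apply the same argument to $-k$ with the variables exchanged. It gives $|k(v,u)-\langle\eta(v),u\rangle|\leqslant2\gamma t^2$, where $\eta(v)$ is a supergradient of $k(v,\cdot)$ at $0$.

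Take an orthonormal basis $e_1,\ldots,e_n$ of $\mathbb V$ and define

$$M_tu:=t^{-1}\sum_{i=1}^n\langle\eta(te_i),u\rangle e_i.$$

Comparing the two estimates at $v=te_i$ yields $\|\xi(u)-M_tu\|\leqslant4\gamma\sqrt n\,t$. Hence (i) holds with the constant $L_1:=2\gamma+4\gamma\sqrt n$.

(ii) Applying (i) at the scales $s$ and $t$ to vectors of norm $s$ gives $s^2\|M_s-M_t\|\leqslant L_1(s^2+t^2)\leqslant5L_1s^2$.

(iii) For $w\in\mathbb V$ with $\|w\|\leqslant t/2$,

$$\langle x-M_tu,w\rangle\leqslant k(v+w,u)-k(v,u)-\langle w,M_tu\rangle\leqslant2L_1t^2.$$

Thus $\|x-M_tu\|\leqslant4L_1t$. In the same way, $\|y+M_t^*v\|\leqslant4L_1t$.

(iv) We may assume that $\mathbb V$ and $\mathbb W$ are nontrivial. Fix unit vectors $e\in\mathbb V$ and $d\in\mathbb W$. Put $\mu:=\max\{\sqrt\alpha,\sqrt\beta\}$ and $s_j:=(r/\mu)\exp(-j\tau)$. For $|a|,|b|\leqslant s_0$ let

$$q(a,b):=k(\sqrt\alpha\,ae,\sqrt\beta\,bd),\qquad m(a,b):=\frac{q(a,b)}{ab}\quad(ab\neq0).$$

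Then $q$ is convex-concave, $q(a,0)\leqslant a^2/2$ and $q(0,b)\geqslant-b^2/2$. We follow $m$ along the rectangular spiral

$$(s_0,s_1),\ (-s_2,s_1),\ (-s_2,-s_3),\ (s_4,-s_3),\ (s_4,s_5),\ \ldots$$

Convexity of $q(\cdot,s_1)$ at the points $-s_2<0<s_0$ gives

$$\frac{q(s_0,s_1)}{s_0}+\frac{q(-s_2,s_1)}{s_2}\geqslant\Big(\frac1{s_0}+\frac1{s_2}\Big)q(0,s_1)\geqslant-s_1\cosh\tau.$$

Dividing by $s_1$, we obtain $m(-s_2,s_1)\leqslant m(s_0,s_1)+\cosh\tau$. Concavity of $q(-s_2,\cdot)$ at the points $-s_3<0<s_1$ gives

$$\frac{q(-s_2,s_1)}{s_1}+\frac{q(-s_2,-s_3)}{s_3}\leqslant\Big(\frac1{s_1}+\frac1{s_3}\Big)q(-s_2,0)\leqslant s_2\cosh\tau.$$

Dividing by $s_2$, we obtain $m(-s_2,-s_3)\leqslant m(-s_2,s_1)+\cosh\tau$.

The function $q(-a,-b)$ satisfies the same hypotheses as $q$, so these two steps can be repeated with all indices raised by two. By induction,

$$m(s_{4j},s_{4j+1})\leqslant m(s_0,s_1)+4j\cosh\tau\leqslant\frac B{s_0s_1}+c_*\log\frac r{t_j},\qquad t_j:=\mu s_{4j}.$$

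By (i), the left side differs from $\sqrt{\alpha\beta}\,\langle e,M_{t_j}d\rangle$ by at most $L_1\mu^2\exp(\tau)$. Maximizing over $e$ and $d$ proves (iv) for $t=t_j$. Since $t_0=r$ and $t_{j+1}/t_j$ is constant, the general case follows from (ii). □

To make every step of the spiral an equality, we look for a function that is affine along the edges of the spiral and of all its dilates.

**Proposition 3.2.** *Define $K_*:\mathbb R^2\to\mathbb R$ by $K_*(0,0):=0$ and*

$$K_*(v,u):=\begin{cases}\ \ \,\frac12v^2-c_*uv\log|v|&\text{if }v\ne0,\ -\mathrm e^{\tau}\leqslant u/v\leqslant\mathrm e^{-\tau},\\[2pt]-\frac12u^2-c_*uv\log|u|&\text{if }u\ne0,\ -\mathrm e^{-\tau}\leqslant v/u\leqslant\mathrm e^{\tau}.\end{cases}$$

*Then $K_*$ is well defined, continuously differentiable and convex-concave. The derivative $\nabla_vK_*$ is Lipschitz continuous in $v$, and $\nabla_uK_*$ is Lipschitz continuous in $u$, both with modulus $1+c_*\mathrm e^\tau$. Moreover, for $\delta=(v,u)\ne0$,*

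$$(\nabla_vK_*,-\nabla_uK_*)(\delta)=c_*\log(1/\|\delta\|)\,(u,-v)+O(\|\delta\|). \tag{13}$$

*Proof.* The two regions cover $\mathbb R^2\setminus\{0\}$ and meet along the lines $v=\mathrm e^\tau u$ and $v=-\mathrm e^{-\tau}u$. For $uv\ne0$, the first expression minus the second equals

$$|uv|(\cosh\sigma-c_*\sigma),\qquad\sigma:=\operatorname{sign}(uv)\log|v/u|.$$

On both lines $\sigma=\tau$, which is a double zero of $\cosh\sigma-c_*\sigma$. So the two expressions and their gradients agree there.

In the first region the gradient is $(v-c_*u-c_*u\log|v|,\,-c_*v\log|v|)$, and $|v|$ is comparable to $\|\delta\|$. In the second it is $(-c_*u\log|u|,\,-u-c_*v-c_*v\log|u|)$, and $|u|$ is comparable to $\|\delta\|$. This gives (13) and the continuous differentiability at the origin.

The pair $(\nabla^2_{vv}K_*,\nabla^2_{uu}K_*)$ equals $(1-c_*u/v,\,0)$ in the first region and $(0,\,-1-c_*v/u)$ in the second. Since $c_*\mathrm e^{-\tau}=(1-\mathrm e^{-2\tau})/2<1$, both $\nabla^2_{vv}K_*$ and $-\nabla^2_{uu}K_*$ lie in $[0,1+c_*\mathrm e^\tau]$. The remaining claims follow by integrating along horizontal and vertical lines. □

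## 4 Quadratic growth and the KKT solution mapping

The main theorem characterizes primal and dual quadratic growth for an arbitrary closed proper convex function $\varphi$.

**Theorem 4.1.** *Suppose that $\Omega$ is nonempty and bounded, and let $\bar z=(\bar x,\bar y)\in\operatorname{ri}\Omega$. The following statements are equivalent. In (ii) and (iii), the inequality is required for some $\kappa,\varepsilon>0$ and all $z\in S(\delta)$ with $0<\|\delta\|\leqslant\varepsilon$ and $\|z-\bar z\|\leqslant\varepsilon$.*

*(i) Problem (P) has quadratic growth at $\bar x$ and problem (D) has quadratic growth at $\bar y$.*

*(ii) There is a slowly drifting family $M_t:\mathbb W\to\mathbb V$ such that*

$$\|z-\Pi_\Omega(z)-A_{\|\delta\|}\delta_\perp\|\leqslant\kappa\|\delta\|. \tag{14}$$

*(iii) The following one-sided estimate holds:*

$$\langle\delta,z-\Pi_\Omega(z)\rangle\leqslant\kappa\|\delta\|^2. \tag{15}$$

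*When these statements hold, the estimate (5) holds for any growth constants $\alpha,\beta$, with suitable $\kappa$ and $\varepsilon$. Furthermore, $S$ is calm at the origin for $\bar z$ if and only if (i) holds and the family in (ii) is bounded.*

*Proof.* (i) ⇒ (ii). Let $\alpha,\beta$ satisfy (7). For small $v\in\mathbb V$, pick $(x,y)\in S(v,0)$. By (6), (7) and (9),

$$0\leqslant K(v,0)=\langle v,Px\rangle-f(x)\leqslant\|v\|\|Px\|-\frac\alpha2\|Px\|^2\leqslant\frac{\|v\|^2}{2\alpha}.$$

For small $u\in\mathbb W$ and $(x,y)\in S(0,u)$ we obtain likewise

$$0\geqslant K(0,u)=g(y)-\langle Qy,u\rangle\geqslant-\frac{\|u\|^2}{2\beta}.$$

So Proposition 3.1 applies to the restriction of $K$ to $\mathbb N$, with some $r\leqslant r_0/2$. Let $M_t$ and $L$ be as in that proposition. By (10) and Proposition 3.1(iii),

$$\|z'_\perp-A_s\delta'\|\leqslant Ls\qquad\text{if }\delta'\in\mathbb N,\ \ 2\|\delta'\|\leqslant s\leqslant r,\ \ z'\in S(\delta'). \tag{16}$$

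We now pass to perturbations outside $\mathbb N$. Put $\Lambda:=2+2R/\rho$. Let $z\in S(\delta)$ with $\|z\|\leqslant\rho$ and $0<t:=\|\delta\|\leqslant r/(2\Lambda)$. Set $s:=2\Lambda t$ and $w:=z_\perp-A_s\delta_\perp\in\mathbb N$. Since $A_s$ is skew-adjoint, Lemma 2.1(i) gives

$$\rho\|\delta_\parallel\|\leqslant\langle\delta_\perp,w\rangle\leqslant t\|w\|.$$

If $w\ne0$, take $\delta':=\Lambda tw/\|w\|$, pick $z'\in S(\delta')$ and put $w':=z'_\perp-A_s\delta'$. By monotonicity and skew-adjointness,

$$\begin{aligned}0&\leqslant\langle\delta_\perp-\delta',w-w'\rangle+\langle\delta_\parallel,z_\parallel-z'_\parallel\rangle\\&\leqslant t\|w\|-\Lambda t\|w\|+(1+\Lambda)t\|w'\|+\frac{2R}\rho t\|w\|\\&=t\big((1+\Lambda)\|w'\|-\|w\|\big).\end{aligned}$$

By (16), $\|w\|\leqslant2\Lambda(1+\Lambda)Lt$. As $s/t$ is fixed, $\|A_s-A_t\|$ is bounded by Proposition 3.1(ii). This proves (14). Combining (14) with Proposition 3.1(iv) proves (5).

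(ii) ⇒ (iii). We may assume that $\varepsilon\leqslant\rho$. Then the left side of (15) equals $\langle\delta_\perp,z_\perp-A_{\|\delta\|}\delta_\perp\rangle$, which is at most $\kappa\|\delta\|^2$.

(iii) ⇒ (i). Again let $\varepsilon\leqslant\rho$. Consider $\hat x$ with $\|\hat x\|\leqslant\rho$ and $P\hat x\ne0$. Apply Lemma 2.1(ii) with $d=(P\hat x/\|P\hat x\|,0)$ and $t\leqslant\min\{t_0,\varepsilon\}$ to obtain $\delta=(v,u)$ and $z=(x,y)$. By Lemma 2.1(i) and (15),

$$\rho\|\delta_\parallel\|\leqslant\langle\delta_\perp,z_\perp\rangle\leqslant\kappa t^2.$$

Hence $\langle\delta,z\rangle\leqslant2\kappa t^2$ and $\langle v,\hat x\rangle\geqslant\frac t2\|P\hat x\|-\kappa t^2$. Since $(v,y)\in\partial\varphi(x,u)$ and $\varphi\geqslant0$,

$$f(\hat x)\geqslant\varphi(x,u)+\langle v,\hat x\rangle-\langle\delta,z\rangle\geqslant\frac t2\|P\hat x\|-3\kappa t^2.$$

For small $\hat x$ we can choose $t=\|P\hat x\|/(12\kappa)$, which gives $f(\hat x)\geqslant\|P\hat x\|^2/(48\kappa)$. The same argument, using $(x,u)\in\partial\varphi^*(v,y)$ and $\varphi^*\geqslant0$, gives the quadratic growth of $g$.

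It remains to prove the last assertion. If (14) holds with a bounded family, then $S$ is calm. Conversely, let $S$ be calm. Then (iii) holds, hence so do (i) and (ii). If $\mathbb N=\{0\}$ there is nothing more to prove. Otherwise, for small $t$, apply Lemma 2.1(ii) to a unit vector $d$ with $\|A_td\|=\|A_t\|$. The resulting $\delta$ satisfies

$$t/2\leqslant\|\delta\|\leqslant t,\qquad\|A_t\delta_\perp\|\geqslant t\|A_t\|/2.$$

Calmness, (14) and the slow drift give $\|A_t\delta_\perp\|=O(t)$. So the family is bounded. □

Neither (5) nor (14) can be improved.

**Theorem 4.2.** *(i) There is a closed proper convex function $\varphi_*$ on $\mathbb R\times\mathbb R$ for which*

$$f(x)=\tfrac12x^2,\qquad g(y)=\tfrac12y^2,\qquad S(0,u)=\{(c_*u\log(1/|u|),\,u)\}\quad(u\ne0).$$

*For all $\alpha,\beta>0$, the constant $c_*$ in (5) is the best possible.*

*(ii) Every slowly drifting family $M_t:\mathbb Y\to\mathbb X$ occurs in (14) for some convex problem with $\Omega=\{0\}$ and with primal and dual quadratic growth.*

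*Proof.* (i) Apply (11) to $K_*$. For general $\alpha$ and $\beta$, apply it to $K_*(v/\sqrt\alpha,u/\sqrt\beta)$.

(ii) Extend the family by $M_t:=M_r$ for $t>r$. Choose a smooth function $\chi\geqslant0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$, and put

$$\widetilde M(t):=\sum_{j\in\mathbb Z}\chi(\log_2t-j)M_{2^j}.$$

By the slow drift, $\widetilde M(t)-M_t$, $t\widetilde M'(t)$ and $t^2\widetilde M''(t)$ are bounded, and $\widetilde M(t)=O(\log(1/t))$ as $t\downarrow0$.

Let $k_0(\delta):=\langle v,\widetilde M(\|\delta\|)u\rangle$ and $k_0(0):=0$. This function is continuously differentiable, and $(\nabla_vk_0,-\nabla_uk_0)(\delta)=A_{\|\delta\|}\delta+O(\|\delta\|)$. The pure second derivatives $\nabla^2_{vv}k_0$ and $\nabla^2_{uu}k_0$ involve only $\widetilde M'$ and $\widetilde M''$, and are bounded on $\{\delta\neq0\}$. Hence $K:=k_0+\frac\lambda2(\|v\|^2-\|u\|^2)$ is convex-concave for large $\lambda$. By (11), the associated problem has $f=\|x\|^2/(2\lambda)$ and $g=\|y\|^2/(2\lambda)$, and it satisfies (14). □

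The logarithm also appears in models built from standard functions.

**Example 4.1.** With $0\log(0/t):=0$, and $a\log(a/0):=+\infty$ for $a>0$, consider

$$\begin{array}{cl}\min\limits_{a,b,t\geqslant0,\ w}&t\\ \text{s.t.}&a\log(a/t)+b\log b-w\leqslant u_1,\\&b\log(b/t)+a\log a+w\leqslant u_2,\qquad a-b=u_3.\end{array}$$

For $u=0$, feasibility gives $a=b$ and $|w|\leqslant a\log(t/a^2)$. Thus $a,b,|w|\leqslant\sqrt t$, and the origin is the unique solution, with quadratic growth.

For $s:=\|u\|>0$, take $b=2s$, $a=2s+u_3$ and $t=9\mathrm es^2$. The left sides of the two inequality constraints add up to at most $-a-b\leqslant u_1+u_2$, so a feasible $w$ exists. The optimal value therefore lies in $[0,9\mathrm e\|u\|^2]$. Its conjugate $g$ satisfies $g(0)=0$ and $g(y)\geqslant\|y\|^2/(36\mathrm e)$. So the multiplier is unique and (D) has quadratic growth.

Now let $u=(0,0,s)$ with $s>0$ small. Optimal solutions exist by (6), and each has $t\leqslant9\mathrm es^2$. The first constraint gives

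$$w\geqslant(a-b)\log\frac1s+a\log\frac a{9\mathrm es}+b\log\frac bs\geqslant s\log\frac1s-10s.$$

Hence $S$ is not calm.

**Remark 4.1.** Both hypotheses of Theorem 4.1 are needed, even for semialgebraic problems. In the following two examples, (P) and (D) have quadratic growth at all of their solutions.

- For $\varphi(x,u)=\max\{x^2+u,0\}$ we have $\Omega=\{0\}\times[0,1]$ and $(x,0)\in S(0,-x^2)$. So (5) fails at the relative boundary point $(0,0)$. A failure of calmness at an exceptional KKT point of a semidefinite problem is given in [5, Example 1].
- For the indicator function of $\{(x,u)\mid x^4+u\leqslant0\}$ we have $\Omega=\{0\}\times[0,\infty)$ and $(x,1)\in S(4x^3,-x^4)$. So (5) fails at a relative interior point of an unbounded KKT set.

We turn to strong regularity, which for $\Omega=\{\bar z\}$ means that $S$ is single-valued and Lipschitz continuous near the origin. We say that *uniform primal and dual growth* holds with constants $\alpha,\beta>0$ if

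$$\begin{aligned}\varphi(x',u)&\geqslant\varphi(x,u)+\langle v,x'-x\rangle+\tfrac\alpha2\|x'-x\|^2,\\ \varphi^*(v,y')&\geqslant\varphi^*(v,y)+\langle u,y'-y\rangle+\tfrac\beta2\|y'-y\|^2\end{aligned} \tag{17}$$

for all small $(v,u)$, all $(x,y)\in S(v,u)$, and all $(x',y')$ in a fixed neighborhood of $\bar z$.

**Theorem 4.3.** *Let $\Omega=\{\bar z\}$. Uniform primal and dual growth holds if and only if, near the origin, $S=(x(\cdot),y(\cdot))$ is single-valued, $x(v,u)$ is uniformly Lipschitz continuous in $v$, and $y(v,u)$ is uniformly Lipschitz continuous in $u$. Under (17) there is $\kappa>0$ such that, for all small $\delta\ne\delta'$,*

$$\|S(\delta)-S(\delta')\|\leqslant\Big(\frac{c_*}{\sqrt{\alpha\beta}}\log\frac1{\|\delta-\delta'\|}+\kappa\Big)\|\delta-\delta'\|. \tag{18}$$

*Proof.* Assume (17). By (6), the set $S(\delta)$ lies in the given neighborhood for small $\delta$, and (17) then forces it to be a singleton. For small $\delta^0=(v^0,u^0)$ with $S(\delta^0)=(x^0,y^0)$, put

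$$k(v,u):=K(v^0+v,u^0+u)-K(v^0,u^0)-\langle x^0,v\rangle+\langle y^0,u\rangle.$$

With $x:=x(v^0+v,u^0)$, relations (9), (10) and (17) give

$$0\leqslant k(v,0)\leqslant\langle v,x-x^0\rangle-\tfrac\alpha2\|x-x^0\|^2.$$

Hence $\|x-x^0\|\leqslant2\|v\|/\alpha$ and $k(v,0)\leqslant\|v\|^2/(2\alpha)$. The same argument applies to $-k(0,u)$ and $y(v^0,u^0+u)$. This proves the two Lipschitz properties. It also shows that Proposition 3.1 applies to $k$, with $r$ and $B$ independent of $\delta^0$. Its parts (iii) and (iv), with $\delta^0=\delta'$ and $t=2\|\delta-\delta'\|$, give (18).

Conversely, let $\ell>0$ be a common Lipschitz modulus and let $(x,y)=S(v,u)$. Applying (10) at $(v',u)$ gives

$$K(v',u)\leqslant K(v,u)+\langle x,v'-v\rangle+\ell\|v'-v\|^2.$$

Insert this into $\varphi(x',u)\geqslant\langle v',x'\rangle-K(v',u)$, use (9), and take $v'=v+(x'-x)/(2\ell)$. This yields the first inequality of (17) with $\alpha=1/(2\ell)$. The second follows in the same way from $\varphi^*(v,y')\geqslant\langle y',u'\rangle+K(v,u')$. □

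Under (17) the Laplacian of $K$ is bounded, so (18) with an unspecified constant also follows from classical potential theory. That argument is not available in Theorem 4.1, where growth is known at one parameter value only.

The logarithm affects the convergence of algorithms. For a self-adjoint positive definite operator $H$, consider the proximal point iteration

$$z^{k+1}\in S\big(H(z^k-z^{k+1})\big). \tag{19}$$

When $H$ is a multiple of the identity, this is the proximal augmented Lagrangian method [16] with a fixed parameter. Another choice of $H$ gives the primal-dual hybrid gradient method [10]. By [17], applied in the norm $\|z\|_H:=\langle z,Hz\rangle^{1/2}$, the sequence converges to some $z^\infty\in\Omega$, and

$$\|z^{k+1}-z\|_H^2\leqslant\|z^k-z\|_H^2-\|z^{k+1}-z^k\|_H^2,\qquad\forall\,z\in\Omega. \tag{20}$$

**Theorem 4.4.** *(i) Suppose that $\Omega$ is nonempty and bounded, (7) holds and $z^\infty\in\operatorname{ri}\Omega$. Then $\|z^k-z^\infty\|\leqslant\exp(-c_1k^{1/3})$ for some $c_1>0$ and all large $k$.*

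*(ii) For $\varphi=\varphi_*$, every $H$ and every $z^0\ne0$, there is $c_2>0$ such that $\|z^k-z^\infty\|\geqslant\exp(-c_2k^{1/3})$ for all large $k$.*

*Proof.* Let $d_k$ be the distance from $z^k$ to $\Omega$ in the norm $\|\cdot\|_H$. Put $\ell_k:=\log(1/d_k)$ and $\epsilon_k:=\|z^{k+1}-z^k\|_H$. Below, $k$ is large and $c,c',c''$ are positive constants.

(i) We may assume that all $d_k$ are positive, since otherwise the sequence is eventually constant. By (5),

$$d_{k+1}\leqslant c\,\epsilon_k\log(1/\epsilon_k)\leqslant\sqrt{\epsilon_k}.$$

Hence $\log(1/\epsilon_k)\leqslant2\ell_{k+1}$ and $\epsilon_k\geqslant d_{k+1}/(2c\ell_{k+1})$. By (20), $d_k^2\geqslant d_{k+1}^2(1+c'/\ell_{k+1}^2)$, so

$$\ell_{k+1}^3-\ell_k^3\geqslant\ell_{k+1}^2(\ell_{k+1}-\ell_k)\geqslant c''.$$

Thus $\ell_k^3$ grows at least linearly. The claim follows because (20) implies $\|z^k-z^\infty\|_H\leqslant2d_k$.

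(ii) Here $z^\infty=0$. By (13), the origin is isolated in the convex set $S^{-1}(0)$, so $S^{-1}(0)=\{0\}$. Therefore $z^{k+1}=0$ would imply $z^k=0$, and no iterate vanishes. Put $\delta^k:=H(z^k-z^{k+1})$. The leading term in (13) is orthogonal to $\delta$, so

$$d_k^2-d_{k+1}^2=2\langle\delta^k,z^{k+1}\rangle+\epsilon_k^2\leqslant c\|\delta^k\|^2.$$

By (13) again, $d_{k+1}\geqslant c'\|\delta^k\|\log(1/\|\delta^k\|)\geqslant\|\delta^k\|$. This gives $\|\delta^k\|\leqslant d_{k+1}/(c'\ell_{k+1})$. Hence $\ell_{k+1}-\ell_k\leqslant c''/\ell_{k+1}^2$ and $\ell_{k+1}^3-\ell_k^3\leqslant3c''$, so $\ell_k^3$ grows at most linearly. □

For $\varphi_*$, the proximal point method converges linearly when applied to $f=x^2/2$ or to $g=y^2/2$ alone. Linear convergence is lost only when the two problems are solved together.

## 5 The calmness of the KKT solution mapping for definable problems

We now determine the classes of problems in which the logarithm never occurs.

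**Theorem 5.1.** *For an o-minimal structure on the real field, the following statements are equivalent. In (ii)–(iv), $\varphi$ ranges over all definable closed proper convex functions.*

*(i) The structure is polynomially bounded.*

*(ii) Whenever $\Omega=\{\bar z\}$, the mapping $S$ is robustly isolated calm at the origin for $\bar z$ if and only if (P) and (D) have quadratic growth at $\bar x$ and $\bar y$.*

*(iii) Whenever $\Omega$ is nonempty and bounded and $\bar z\in\operatorname{ri}\Omega$, the mapping $S$ is calm at the origin for $\bar z$ if and only if (P) and (D) have quadratic growth at $\bar x$ and $\bar y$.*

*(iv) Whenever $\Omega=\{\bar z\}$, the KKT point is strongly regular if and only if uniform primal and dual growth holds.*

*In particular, the characterizations in (ii)–(iv) are valid for all semialgebraic convex problems.*

*Proof.* Assume (i). In (iii), calmness implies the two growth conditions by Theorem 4.1. For the converse, fix a small $\varepsilon>0$ and set

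$$\omega(t):=t^{-1}\sup\{\operatorname{dist}(z,\Omega)\mid z\in S(\delta),\ \|\delta\|\leqslant t,\ \|z-\bar z\|\leqslant\varepsilon\}.$$

This function is definable, and $\omega(t)=O(\log(1/t))$ by (5). By Proposition 2.1 it is bounded near $0$, so $S$ is calm. This proves (iii), and (ii) follows from (iii) and (6).

In (iv), strong regularity implies uniform growth by Theorem 4.3. For the converse, apply Proposition 2.1 to

$$\omega(t):=t^{-1}\sup\{\|S(\delta)-S(\delta')\|\mid\|\delta\|,\|\delta'\|\leqslant\varepsilon,\ \|\delta-\delta'\|\leqslant t\},$$

which is definable and is $O(\log(1/t))$ by (18).

If (i) fails, the logarithm is definable by Proposition 2.1, and hence so are $K_*$ and $\varphi_*$. The corresponding problem has a unique KKT point. It has uniform primal and dual growth by Proposition 3.2 and Theorem 4.3. Its KKT solution mapping is not calm, by Theorem 4.2(i). So (ii), (iii) and (iv) all fail. □

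**Remark 5.1.** Statement (ii) cannot be obtained by converting each growth condition separately into an SOSC. The function $\varphi(x,u)=(\max\{|x|^{3/2}-u,0\})^{4/3}$ is convex, semialgebraic and continuously differentiable. It has a unique KKT point and $f(x)=x^2$. Yet $\varphi$ vanishes on the curve $u=|x|^{3/2}$, so its second subderivative at the origin is zero in the direction $(1,0)$. The two growth conditions have to be used together, as they are in Proposition 3.1.

Finally, we return to problem (2). Let $\theta$ be a closed proper convex function and $\mathcal Q$ a nonempty closed convex set. Let $h$ be closed, proper and convex, and twice continuously differentiable on its open domain. Take $\varphi(X,u)$ to be the objective of (2) if $\mathcal AX-b+u\in\mathcal Q$, and $+\infty$ otherwise. Then $(X,y)\in S(v,u)$ if and only if

$$v\in\mathcal F^*\nabla h(\mathcal FX)+C+\partial\theta(X)+\mathcal A^*y,\qquad y\in\mathcal N_{\mathcal Q}(\mathcal AX-b+u), \tag{21}$$

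where $\mathcal N_{\mathcal Q}$ denotes the normal cone. For the nuclear norm, this is the mapping studied in [4]. The loss $h$ need not be definable in the next result, so the logistic and Poisson losses are covered. Positive definiteness of $\nabla^2h$ is also used in the proof of [4, Theorem 5.1].

**Theorem 5.2.** *Let $\theta$ and $\mathcal Q$ be definable in a polynomially bounded o-minimal structure. Suppose that the KKT set $\Omega$ of problem (2) is nonempty and bounded, that $\bar z=(\overline X,\bar y)\in\operatorname{ri}\Omega$, and that $\nabla^2h(\mathcal F\overline X)$ is positive definite. The following statements are equivalent:*

*(i) The KKT solution mapping is calm at the origin for $\bar z$.*

*(ii) Problem (2) has quadratic growth at $\overline X$ and its dual has quadratic growth at $\bar y$.*

*If $\Omega$ is a singleton, both are equivalent to the robust isolated calmness of the KKT solution mapping.*

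*Proof.* By Theorem 4.1 and (6), only (ii) ⇒ (i) needs a proof. Let $\bar w:=\mathcal F\overline X$, let $h_0$ be the second order Taylor polynomial of $h$ at $\bar w$, and let $S_0$ be the KKT solution mapping with $h_0$ in place of $h$. Then $\bar z\in S_0(0)$.

By (21) and the monotonicity of $\partial\theta$ and $\mathcal N_{\mathcal Q}$,

$$\langle\delta-\delta',z-z'\rangle\geqslant\langle\nabla h(\mathcal FX)-\nabla h(\mathcal FX'),\mathcal FX-\mathcal FX'\rangle \tag{22}$$

for $z=(X,y)\in S(\delta)$ and $z'=(X',y')\in S(\delta')$. The same inequality holds for $S_0$ and $h_0$. Taking $\delta=\delta'=0$ and $z'=\bar z$ shows that $\mathcal FX=\bar w$ on both $S(0)$ and $S_0(0)$. Since $\nabla h(\bar w)=\nabla h_0(\bar w)$, it follows that $S_0(0)=\Omega$.

For $z=(X,y)$ near $\bar z$, put

$$w:=\mathcal FX-\bar w,\qquad\zeta:=\nabla h(\mathcal FX)-\nabla h_0(\mathcal FX)=o(\|w\|).$$

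Then $z\in S_0(\delta_0)$ if and only if $z\in S(\delta)$, where $\delta=\delta_0+(\mathcal F^*\zeta,0)$. Consider such points with $\delta_0$ small, and let $E:=\langle\delta_0,z-\Pi_\Omega(z)\rangle$. By (22) for $S_0$, we have $E\geqslant\mu\|w\|^2$, where $\mu>0$ is the smallest eigenvalue of $\nabla^2h(\bar w)$. By (ii) and Theorem 4.1, $S$ satisfies (15). Hence, for $z$ close enough to $\bar z$,

$$E=\langle\delta,z-\Pi_\Omega(z)\rangle-\langle\zeta,w\rangle\leqslant2\kappa\|\delta_0\|^2+o(\|w\|^2)\leqslant2\kappa\|\delta_0\|^2+E/2.$$

So $S_0$ satisfies (15) as well. The problem with $h_0$ is definable, and therefore $S_0$ is calm by Theorems 4.1 and 5.1. With its calmness constant $\kappa_0$,

$$\operatorname{dist}(z,\Omega)\leqslant\kappa_0\|\delta_0\|\leqslant\kappa_0\|\delta\|+o(\|w\|).$$

Since $\|w\|\leqslant\|\mathcal F\|\operatorname{dist}(z,\Omega)$, the last term can be absorbed into the left side. Thus $S$ is calm. □

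Besides the nuclear norm, Theorem 5.2 covers the tensor nuclear norm, the max-norm, the Schatten $p$-norms for all real $p\geqslant1$, and any sum of such regularizers. The set $\mathcal Q$ may be a semidefinite, copositive, hyperbolicity or power cone. No formula for the second order behavior of these objects is needed.

For the nuclear norm, the theorem answers the question at the end of [4] at the relative interior points of a bounded KKT set. Remark 4.1 shows that, in the generality of this paper, quadratic growth does not decide calmness at the remaining KKT points. We have not addressed nonconvex problems, where the optimal value function loses the convex-concave structure on which Section 3 rests.
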